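\documentclass[3p,a4paper,10pt,sort&compress]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\setlist[enumerate]{label=(\alph*)}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\se}{\mathsf{e}}
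\newcommand{\sd}{\mathsf{d}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\nd}{\mathsf{c}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{On the optimal values of Runge--Kutta discretizations of singular linear-quadratic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Discretizing an infinite time horizon linear-quadratic control problem for a regular time-invariant differential-algebraic equation gives a problem of the same kind for an implicit difference equation. We determine which consistent Runge--Kutta methods with positive weights recover a finite optimal value as the step size tends to zero. The index is arbitrary, and we assume neither coercivity nor the existence of an optimal control. If the Runge--Kutta matrix is singular, we require impulse controllability. For semidefinite cost functionals every such method converges, and we find its exact worst-case order. If the method is stable at infinity, this order is given by a closed formula and is the same as for positive definite problems with ordinary differential equations. Otherwise it is one. In particular, the $s$-stage Radau and Lobatto~IIIC methods have order $2s-1$ on semidefinite problems of every index. A method converges on all passive problems if and only if it is algebraically stable. It converges on all feasible problems if and only if it is symplectic, and then the optimal value is exact for every step size. Finally, for each Radau and Lobatto~IIIC method we construct an indefinite problem whose discrete optimal values are finite and converge to a wrong limit.
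\end{abstract}
\maketitle

\section{Introduction}

This article concerns the approximation of the continuous-time linear-quadratic optimal control problem. Its optimal value $\W(x^0)$ is the infimum of the cost functional
\begin{equation*}
 \J=\int_0^\infty w(t)^*\Pi w(t)\,\mathrm{d}t,\qquad
 w=\begin{pmatrix}x\\u\end{pmatrix},\qquad
 \Pi=\Pi^*=\begin{bmatrix}Q&S\\S^*&R\end{bmatrix},
\end{equation*}
over all square integrable solutions of the differential-algebraic equation
\begin{equation}\label{eq:dae}
 \tfrac{\mathrm d}{\mathrm dt}Ex=Ax+Bu,\qquad Ex(0)=Ex^0 .
\end{equation}
Here $E,A\in\C^{n\times n}$, $B\in\C^{n\times m}$, and the pencil $\lambda E-A$ is regular. In \emph{direct transcription} one chooses a step size $h>0$ and a Runge--Kutta method with matrix $\sA=[a_{ik}]$ and weights $b_1,\dots,b_s$. Then \eqref{eq:dae} is replaced by the implicit difference equation
\begin{equation}\label{eq:ide}
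 EX_{j,i}=Ex_j+h\sum_{k=1}^s a_{ik}F_{j,k},\quad
 Ex_{j+1}=Ex_j+h\sum_{k=1}^s b_kF_{j,k},\quad
 F_{j,i}=AX_{j,i}+BU_{j,i}\in\im E
\end{equation}
with $Ex_0=Ex^0$. The discrete optimal value $\W_h(x^0)$ is the infimum of
\begin{equation*}
 \J_h=h\sum_{j=0}^\infty\sum_{i=1}^s b_i\,W_{j,i}^*\Pi W_{j,i},\qquad W_{j,i}=\begin{pmatrix}X_{j,i}\\U_{j,i}\end{pmatrix},
\end{equation*}
over all solutions for which $(Ex_j)_j$ and the stages $(W_{j,i})_j$ are square summable.

Each of the two problems is well understood. In continuous time the theory goes back to Willems \cite{Wil71}. Singular and indefinite problems are described by Lur'e equations, see \cite{Rei11,ReiRV15,ReiV19}. Bankmann and Voigt \cite{BanV17} have carried this theory over to implicit difference equations, and they name time discretization as one origin of such equations. They need neither definite weights nor a bound on the index. Whether the discrete problem approximates the continuous one in this generality is not addressed there.

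The convergence theory of direct transcription rests on coercivity. Hager \cite{Hag00} has derived error estimates and order conditions for ordinary differential equations, see also \cite{BonL06,ObeJM11,San16}. Martens and Gerdts \cite{MarG19,MarG20} treat the implicit Euler method for semi-explicit differential-algebraic equations. These works allow nonlinear problems on a finite horizon and proceed through the optimality system. For a singular problem, however, an optimal control need not exist, and the optimality system may have high index or fail to be regular. On equations of high index, Runge--Kutta methods lose order or diverge \cite{Pet86}. It has been observed in \cite{EngCB07} that direct transcription can succeed nevertheless. Sampled-data approximations \cite{BouT17} are of a different nature, since they integrate both the dynamics and the cost exactly.

Some exact correspondences are known as well. The implicit midpoint rule is a Cayley transformation, which preserves solutions of Riccati and Lur'e equations \cite{Meh96,PolR16}. The condition that defines symplectic methods also occurs in quadrature schemes for Lyapunov equations \cite{BerF21}.

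Our aim is to decide for which methods $\W_h$ converges to $\W$, and how fast, without any assumption of coercivity or on the index. Two conventions hold in all statements of this paper.
\begin{enumerate}[label=(C\arabic*)]
 \item A \emph{method} is a real tableau $(\sA,b)$ with $b_i>0$ and $\sum_i b_i=1$.
 \item\label{it:conv} If $\sA$ is singular, then only impulse controllable systems \eqref{eq:dae} are admitted.
\end{enumerate}

The paper is organized in the following way. Section~\ref{sec:prelim} collects preliminaries. The results are governed by the matrix $\sN=[a_{ik}+b_ka_{ki}/b_i-b_k]$. From $\sN$, $\sA$, and the weights we define a number $p\in\{1,2,\dots,\infty\}$ by a closed formula (Definition~\ref{def:p}). In Sections~\ref{sec:lure} and~\ref{sec:chains} we decompose the state space with the help of the Lur'e equation and bound the discrete cost on each part.

In Section~\ref{sec:sympl} we show that symplectic methods, that is those with $\sN=0$, satisfy $\W_h=\W$ for every feasible problem and every $h>0$. They also preserve existence and nonexistence of optimal controls (Theorem~\ref{thm:exact}).

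Section~\ref{sec:semidef} contains our main result, Theorem~\ref{thm:order}. If $p<\infty$, then every feasible problem with a semidefinite cost functional satisfies
\begin{equation*}
 \W_h(x^0)-\W(x^0)=\begin{cases}O(h^p)&\text{if the method is stable at infinity},\\ O(h)&\text{otherwise},\end{cases}
\end{equation*}
and for no method can the exponent be improved on this class. For invertible $\sA$, stability at infinity means that the stability function has modulus at most one at infinity. The exponent $p$ is already sharp for scalar problems with $E=1$ and $\Pi\succ0$. For methods that are stable at infinity there is thus no order reduction at all on semidefinite problems.

Finally, Section~\ref{sec:indef} deals with indefinite cost functionals. Convergence on all passive problems holds exactly for the algebraically stable methods, and convergence on all feasible problems holds exactly for the symplectic ones (Theorem~\ref{thm:class}). Feasibility of the discretizations does not guarantee convergence. Theorem~\ref{thm:wrong} and Example~\ref{ex:euler} give wrong finite limits for all Radau and Lobatto~IIIC methods, including the implicit Euler method.

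\section*{Nomenclature}
{\small
\begin{tabular}{@{}ll}
$\se$ & the vector $(1,\dots,1)^T\in\R^s$\\
$\ip{Y}{Z}$, $\|Y\|$ & $\sum_i b_iY_i^*Z_i$ for stage vectors $Y,Z\in(\C^k)^s$, and its norm\\
$\ip{Y}{Z}_h$, $\|Y\|_h$ & $h\sum_{j\ge0}\ip{Y_j}{Z_j}$ for sequences of stage vectors, and its norm\\
$\sA^\dagger$, $\se^\dagger$ & adjoints with respect to $\ip{\cdot}{\cdot}$, so $\sA^\dagger=[b_ka_{ki}/b_i]$ and $\se^\dagger=b^T$\\
$c,c_0,c_1,\dots$ & positive constants that may depend on the method and the problem, but not on $h$
\end{tabular}}

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Runge--Kutta Methods}

Sans-serif matrices act on the stage index, and all other matrices act on each stage separately. The two kinds commute, and we omit Kronecker products. For instance, $\se x=(x,\dots,x)$. In this notation
\begin{equation*}
 \sN=\sA+\sA^\dagger-\se\se^\dagger ,
\end{equation*}
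which is self-adjoint with respect to $\ip{\cdot}{\cdot}$. The method is \emph{algebraically stable} if $\sN\succeq0$ in this inner product, and \emph{symplectic} if $\sN=0$. The next identity is classical.

\begin{lemma}[\cite{BurB79,Cro79,Coo87}]\label{lem:id}
Let $X=\se x+h\sA F$ and $x_+=x+h\se^\dagger F$. Then every Hermitian $P$ satisfies
\begin{equation*}
 x_+^*Px_+-x^*Px=2h\re\ip{X}{PF}-h^2\ip{F}{\sN PF}.
\end{equation*}
\end{lemma}
\begin{proof}
The left-hand side equals $2h\re\ip{\se x}{PF}+h^2\ip{F}{\se\se^\dagger PF}$. Now insert $\se x=X-h\sA F$.
\end{proof}

Set $\sg(z)=(I-z\sA)^{-1}\se$, and let $r(z)=1+z\se^\dagger\sg(z)$ be the stability function. Lemma~\ref{lem:id} gives
\begin{equation}\label{eq:r}
 1-|r(z)|^2=-2\re z\,\|\sg(z)\|^2+|z|^2\ip{\sg(z)}{\sN\sg(z)} .
\end{equation}

\begin{definition}\label{def:p}
\begin{enumerate}
\item Let $\kappa$ be the least integer $k\ge0$ with $\sN\sA^k\se\ne0$, and set
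\begin{equation*}
 \sd=\sN\sA^\kappa\se,\qquad \gamma=\ip{\sA^\kappa\se}{\sd},\qquad
 p=\begin{cases}2\kappa+1,&\gamma\neq0,\\ 2\kappa+2,&\gamma=0.\end{cases}
\end{equation*}
If there is no such $k$, we set $\kappa=p=\infty$.
\item Let $\sA_1$ be the restriction of $\sA$ to $\im\sA^s$, which is invertible. If $\se\in\im\sA^s$, set
$r_\infty=1-\se^\dagger\sA_1^{-1}\se=\lim_{z\to\infty}r(z)$.
The method is \emph{stable at infinity} if $\se\in\im\sA^s$ and $|r_\infty|\le1$.
\end{enumerate}
\end{definition}

The number $p$ measures the failure of symplecticity, in the spirit of the pseudo-symplectic order of \cite{AubC98}. Let $p<\infty$. The terms with $k<\kappa$ in $\sg(z)=\sum_kz^k\sA^k\se$ lie in $\ker\sN$, and therefore
\begin{equation}\label{eq:gNg}
 \ip{\sg(z)}{\sN\sg(z)}=O(|z|^{p-1}),\qquad z\to0 .
\end{equation}
Moreover, $p\ge2$ is equivalent to $\ip{\se}{\sN\se}=0$, that is to classical order at least two. In this case
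\begin{equation}\label{eq:ed}
 \se^\dagger\sd=\ip{\sN\se}{\sA^\kappa\se}=0 ,
\end{equation}
because either $\sN\se=0$, or $\kappa=0$ and $\gamma=0$.

\begin{lemma}\label{lem:alg}
An algebraically stable method is stable at infinity. For $\re z<0$ the matrix $I-z\sA$ is invertible and $1-|r(z)|^2\ge2|\re z|\,\|\sg(z)\|^2>0$.
\end{lemma}
\begin{proof}
Since $\sA+\sA^\dagger\succeq0$, no eigenvalue of $\sA$ has negative real part. The inequality follows from \eqref{eq:r}. It shows that $|r(z)|<1$ and that $\sg(z)\to0$ as $z\to-\infty$. The component of $\sg(z)$ in $\ker\sA^s$ along $\im\sA^s$ is a polynomial in $z$, so it vanishes identically. Setting $z=0$ gives $\se\in\im\sA^s$.
\end{proof}

We will often apply the method to an equation $\dot\zeta=\Lambda\zeta+\tilde Bv$ with a Hurwitz matrix $\Lambda$. This gives
\begin{equation}\label{eq:ode}
 Z_j=\se\zeta_j+h\sA G_j,\qquad \zeta_{j+1}=\zeta_j+h\se^\dagger G_j,\qquad G_j=\Lambda Z_j+\tilde BV_j .
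\end{equation}

\begin{lemma}\label{lem:ode}
Let $\Lambda$ be Hurwitz. For all small $h$, equation \eqref{eq:ode} has a unique solution for given $\zeta_0$ and $V$, and the following statements hold.
\begin{enumerate}
\item We have $\|Z\|_h+\|G\|_h\le c\,(\|\zeta_0\|+\|V\|_h)$.
\item If $V=0$, then $\|Z_j-\se\exp(jh\Lambda)\zeta_0\|\le ch\exp(-c_0jh)\|\zeta_0\|$.
\item If $V=0$ and $\kappa<\infty$, then $\|\sN G\|_h\le ch^\kappa\|\zeta_0\|$ and
\begin{equation*}
 \ip{G}{\sN G}_h=\gamma h^{2\kappa}\int_0^\infty\|\Lambda^{\kappa+1}\exp(t\Lambda)\zeta_0\|^2\,\mathrm dt+O\big(h^{2\kappa+1}\|\zeta_0\|^2\big).
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
For small $h$ the stage equations are uniquely solvable, with $\|Z_j\|+\|G_j\|\le c(\|\zeta_j\|+\|V_j\|)$. Further, $\zeta_{j+1}=r(h\Lambda)\zeta_j+O(h\|V_j\|)$ and $r(h\Lambda)=\exp(h\Lambda)+O(h^2)$. In the norm given by a quadratic Lyapunov function of $\Lambda$, both matrices have norm at most $1-2c_0h$ for some $c_0>0$. Young's convolution inequality yields (a), and telescoping $r(h\Lambda)^j-\exp(jh\Lambda)$ yields (b). For $V=0$ we have
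\begin{equation*}
 G_j=\sum_{k\ge0}h^k\sA^k\se\,\Lambda^{k+1}\zeta_j .
\end{equation*}
The terms with $k<\kappa$ may be dropped in $\sN G_j$ and in both arguments of $\ip{G_j}{\sN G_j}$. The term $k=\kappa$ then gives a Riemann sum for the integral in (c), with an error as stated.
\end{proof}

\begin{table}[t]\centering
\caption{Some methods with $s$ stages. The last column follows from Theorems~\ref{thm:exact} and~\ref{thm:order}.}\label{tab:methods}
\begin{tabular}{lcccc}
method & $\sN$ & $p$ & stable at infinity & order on semidefinite problems\\\toprule
Gauss & $0$ & $\infty$ & yes & no error\\
Radau IA, IIA & $\succeq0$ & $2s-1$ & yes & $2s-1$\\
Lobatto IIIC & $\succeq0$ & $2s-1$ & yes & $2s-1$\\
Lobatto IIIA & indefinite & $2s-2$ & no & $1$\\
classical explicit, $s=4$ & indefinite & $4$ & no & $1$\\\bottomrule
\end{tabular}
\end{table}

\begin{example}
We verify Table~\ref{tab:methods}, using facts from \cite[Sections IV.5 and IV.12]{HaiW96}. Let $\nd$ be the vector of nodes, with powers taken componentwise. The simplifying assumptions $B(l)$, $C(l)$, $D(l)$ give $\sA^k\se=\nd^k/k!$ for $k\le l$ and $\sN\nd^k=0$ for $k<l$. Gauss methods have $l=s$, hence $\sN=0$. Radau and Lobatto~IIIC methods have $l=s-1$, invertible $\sA$, and $r_\infty=0$. The last property excludes $\sN=0$ by \eqref{eq:r}. Thus $\sN$ has rank one, $\kappa=s-1$, and $\gamma\ne0$. Lobatto~IIIA methods have $l=s-2$ and satisfy $C(s)$. Their quadrature rule is exact in degree $2s-3$ but not in degree $2s-2$, so
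\begin{equation*}
 \ip{\nd^{s-2}}{\sN\nd^{s-2}}=0,\qquad \ip{\nd^{s-1}}{\sN\nd^{s-2}}=\frac{(2s-1)b^T\nd^{2s-2}-1}{s(s-1)}\ne0 .
\end{equation*}
Hence $\kappa=s-2$ and $\gamma=0$. For the classical explicit method one computes $\kappa=1$ and $\gamma=0$. In the last two cases the first row of $\sA$ is zero, so $\se\notin\im\sA$.
\end{example}

\subsection{Linear-Quadratic Optimal Control}

A solution of \eqref{eq:dae} is a locally square integrable $w$ for which $Ex$ is locally absolutely continuous and \eqref{eq:dae} holds almost everywhere. The initial value $x^0$ is \emph{consistent} if a solution exists. The \emph{system space} $\mathcal V$ is the smallest subspace in which the solutions for all initial values evolve. We call a solution of \eqref{eq:dae} or \eqref{eq:ide} \emph{admissible} if it takes part in the infimum that defines $\W$ or $\W_h$. Impulse controllability means that $\rk\begin{bmatrix}E&AS_\infty&B\end{bmatrix}=n$, where $\im S_\infty=\ker E$.

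\begin{definition}
A problem is \emph{feasible} if $\W(x^0)\in\R$ for all consistent $x^0$, and likewise for its discretizations. A feasible problem is called
\begin{enumerate}
\item \emph{standard} if $E=I$ and $\Pi\succ0$;
\item \emph{semidefinite} if $w^*\Pi w\ge0$ for all $w\in\mathcal V$;
\item \emph{passive} if there is a $P\preceq0$ such that $w^*\Pi w+2\re\,(Ex)^*P(Ax+Bu)\ge0$ for all $w\in\mathcal V$.
\end{enumerate}
A method \emph{converges} on a class of problems if $\W_h(x^0)\to\W(x^0)$ as $h\to0$ for each problem in the class and each consistent $x^0$. It has \emph{order} $\alpha$ on the class if the error is always $O(h^\alpha)$, and \emph{exact order} $\alpha$ if in addition the error is not always $o(h^\alpha)$.
\end{definition}

Each of the three classes is contained in the next. Passive problems include the minimization of the energy supplied to a stabilizable port-Hamiltonian system, see \cite{FauMPSW22} for this cost functional.

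We work over $\C$, but all our counterexamples have real data. For real data and real $x^0$, the optimal values do not change if only real trajectories are admitted. Indeed, the cost of a complex trajectory is the sum of the costs of its real and imaginary parts. The latter starts in zero, so either its cost is nonnegative or both infima are $-\infty$.

\begin{lemma}\label{lem:form}
If $\W$ or $\W_h$ is finite on the consistent initial values, then it is a Hermitian form.
\end{lemma}
\begin{proof}
Choose admissible trajectories $w[x^0]$ that depend linearly on $x^0$. The cost is a nonnegative form on the space $\mathfrak B_0$ of admissible trajectories that start in zero. The optimal value is the cost of $w[x^0]$ minus the squared dual norm of the functional that $w[x^0]$ induces on $\mathfrak B_0$ through the cost. This dual norm is a Hilbert space norm.
\end{proof}

\begin{example}\label{ex:run}
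Let $\alpha\in\R$. The system $\dot x_1=x_2$, $0=x_1-u$ has index two and is impulse controllable. Take $w^*\Pi w=|u|^2+2\alpha\re(\bar ux_2)$. After eliminating $u$ and renaming the variables, the problem reads
\begin{equation}\label{eq:run}
 \dot x=u,\qquad w^*\Pi w=|x|^2+2\alpha\re(\bar xu),
\end{equation}
and $\W(x^0)=-\alpha|x^0|^2$. Consider the one-stage method $\sA=\theta$, for which $\sN=\nu:=2\theta-1$. With $m_j=(x_j+x_{j+1})/2$, $\Delta_j=x_{j+1}-x_j$, and $\beta=\alpha\nu+h\nu^2/4$ we find
\begin{equation*}
 \J_h=-\Big(\alpha+\frac{h\nu}2\Big)|x^0|^2+\sum_{j\ge0}\big(h|m_j|^2+\beta|\Delta_j|^2\big),\qquad \sum_{j\ge0}2\re(\bar m_j\Delta_j)=-|x^0|^2 .
\end{equation*}
If $\beta<0$, long alternating sequences show that $\W_h=-\infty$. Otherwise, completing the square gives
\begin{equation}\label{eq:runvalue}
 \W_h(x^0)-\W(x^0)=\Big(\sqrt{\alpha\nu h+\nu^2h^2/4}-\nu h/2\Big)|x^0|^2 .
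\end{equation}
\end{example}

\subsection{Feedback Equivalence}

By \cite[Proposition~2.12]{IlcR17}, a state feedback together with invertible transformations of the equations and of the state brings \eqref{eq:dae} into the form
\begin{equation}\label{eq:fef}
 \dot x_1=A_{11}x_1+B_1u,\qquad \tfrac{\mathrm d}{\mathrm dt}E_{23}x_3=x_2+B_2u,\qquad \tfrac{\mathrm d}{\mathrm dt}E_{33}x_3=x_3,
\end{equation}
where $E_{33}$ is nilpotent. For impulse controllable systems the variable $x_3$ can be taken to be absent. All solutions satisfy $x_3=0$ and $x_2=-B_2u$. Inserting this into the cost, as in \cite{ReiRV15,BanV17}, gives the \emph{reduced problem} for $(x_1,u)$. It inherits feasibility, semidefiniteness, and passivity.

\begin{proposition}
The admissible solutions of \eqref{eq:ide} with consistent $x^0$ correspond to those of the discretized reduced problem, and the costs agree.
\end{proposition}
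\begin{proof}
The transformations act on each stage separately, so we may assume \eqref{eq:fef}. Denote the three blocks of a stage vector $X_j$ by $X'$, $X''$, $X'''$. We must show that $X'''=0$ and $X''=-B_2U_j$. If $x_3$ is absent, this is the condition $F_{j,i}\in\im E$. Otherwise we may assume by \ref{it:conv} that $\sA$ is invertible. Suppose that the last two blocks of $Ex_j$ vanish, as they do for $j=0$. Then $(E_{33}-h\sA)X'''=0$. Since $E_{33}$ is nilpotent and commutes with $\sA$, we get $X'''=0$. The second block now reads $h\sA(X''+B_2U_j)=0$. Hence $X''=-B_2U_j$, and the last two blocks of $Ex_{j+1}$ vanish too. Conversely, these formulas extend every solution of the discretized reduced problem.
\end{proof}

From now on we therefore assume $E=I$. The weight $R$ of the reduced problem is in general singular, and all difficulties caused by the index have moved there.

\section{Lur'e Equations}\label{sec:lure}

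For $w=(x,u)$ we write $f(w)=Ax+Bu$. Feasibility implies that $(A,B)$ is stabilizable, and we fix $K_0$ such that $A_0=A+BK_0$ is Hurwitz. We first recall the stabilizing solution of the Lur'e equation \cite{Rei11,ReiV19}, with a short proof for completeness.

\begin{proposition}\label{prop:lure}
For a feasible problem there are $P=P^*$ and a linear map $v(w)=Kx+Lu\in\C^q$ such that $\W(x)=x^*Px$,
\begin{equation}\label{eq:lure}
 w^*\Pi w+2\re x^*Pf(w)=\|v(w)\|^2\qquad\text{for all }w\in\C^{n+m},
\end{equation}
and the pencil
$\lambda\mathcal E-\mathcal A=\left[\begin{smallmatrix}\lambda I-A&-B\\K&L\end{smallmatrix}\right]$
has full row rank whenever $\re\lambda>0$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:form} gives $P$. Every solution satisfies $\W(x(0))\le\int_0^tw^*\Pi w+\W(x(t))$. Differentiating at $t=0$ for constant inputs shows that the left-hand side of \eqref{eq:lure} is nonnegative. Factor it such that $\begin{bmatrix}K&L\end{bmatrix}$ has full row rank. Then $\J=\W(x^0)+\|v(w)\|_{L^2}^2$, so $\|v(w)\|_{L^2}$ can be made arbitrarily small for every $x^0$. If $(\varphi^*,\psi^*)$ is a left null vector of the pencil at a point with $\re\lambda>0$, then all admissible trajectories satisfy
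\begin{equation*}
 -\varphi^*x^0=\int_0^\infty\exp(-\lambda t)\,\psi^*v(w(t))\,\mathrm dt .
\end{equation*}
Hence $\varphi=0$, and then $\psi=0$.
\end{proof}

Let $P=P^*$ and $v$ be any pair that satisfies \eqref{eq:lure}. Summing Lemma~\ref{lem:id} along an admissible discrete trajectory gives
\begin{equation}\label{eq:cost}
 \J_h=(x^0)^*Px^0+\|V\|_h^2-h\ip{F}{\sN PF}_h,\qquad V_j=v(W_j).
\end{equation}
In a singular problem the cost does not control $F$, so the last term need not be small.

Suppose that $\Lambda$ is Hurwitz and that $\Theta=\left[\begin{smallmatrix}\Theta_x\\ \Theta_u\end{smallmatrix}\right]$ satisfies $A\Theta_x+B\Theta_u=\Theta_x\Lambda$. We call $w(t)=\Theta\exp(t\Lambda)\zeta_0$ an \emph{exponential trajectory}. Its \emph{discrete counterpart} is $W_j=\Theta Z_j$, $x_j=\Theta_x\zeta_j$, where $Z_j$ and $\zeta_j$ solve \eqref{eq:ode} with $V=0$. It is admissible for small $h$. For algebraically stable methods it is admissible for all $h>0$ by Lemma~\ref{lem:alg}.

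\begin{lemma}\label{lem:upper}
For every method and every feasible problem we have $\W_h(x)\le c\|x\|^2$ for small $h$, and $\limsup_{h\to0}\W_h(x)\le\W(x)$.
\end{lemma}
\begin{proof}
The feedback $u=K_0x$ yields exponential trajectories, and Lemma~\ref{lem:ode}(a) gives the first claim. For the second, write $u=K_0x+u'$. The cost depends continuously on $u'\in L^2$. Finite linear combinations of the functions $\exp(-kt)$, $k=1,2,\dots$, with vector coefficients are dense in $L^2$ and lead to exponential trajectories. By Lemma~\ref{lem:ode}(b), the cost of a discrete counterpart converges to the continuous cost.
\end{proof}

\begin{definition}
Let $y$ be a linear map on $\C^{n+m}$, and let $\hat w_k=(\hat x_k,\hat u_k)\in\ker y$ for $0\le k<l$. These vectors form
\begin{enumerate}
\item a \emph{$y$-chain at $\lambda\in\C$} if $f(\hat w_k)=\lambda\hat x_k+\hat x_{k-1}$ for $0\le k<l$, where $\hat x_{-1}=0$; its \emph{states} are $\hat x_0,\dots,\hat x_{l-1}$;
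\item a \emph{$y$-chain at $\infty$} if $\hat x_0=0$ and $f(\hat w_k)=\hat x_{k+1}$ for $0\le k<l$, where the last equation defines $\hat x_l$; its \emph{states} are $\hat x_1,\dots,\hat x_l$.
\end{enumerate}
\end{definition}

The next lemma is a form of the decomposition into weakly unobservable and strongly reachable states from singular control \cite{HauS83,WilKS86}.

\begin{lemma}\label{lem:span}
Let $v$ be as in Proposition~\ref{prop:lure}. Then $\C^n$ is spanned by the states of $v$-chains at $\infty$ and at points $\lambda$ with $\re\lambda\le0$.
\end{lemma}
\begin{proof}
By the rank condition, the Kronecker canonical form \cite{Gan60} of $\lambda\mathcal E-\mathcal A$ has only three kinds of blocks: Jordan blocks with eigenvalues in the closed left half-plane, blocks at infinity, and blocks of size $k\times(k+1)$. The basis vectors of $\C^{n+m}$ that belong to a Jordan block form a $v$-chain. Those of a block at infinity satisfy $\mathcal E\hat w_0=0$ and $\mathcal E\hat w_{k+1}=\mathcal A\hat w_k$ for $0\le k<l$. Thus $\hat x_0=0$, and $\hat x_1,\dots,\hat x_l$ are the states of a $v$-chain at $\infty$. A block of size $k\times(k+1)$ has the null vector $(1,\lambda,\dots,\lambda^k)^T$ at every $\lambda$. Taking $k+1$ distinct negative values of $\lambda$, we obtain a basis for this block that consists of $v$-chains of length one. Altogether we have a basis of $\C^{n+m}$, and its $x$-components span $\C^n$.
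\end{proof}

A $v$-chain with $\re\lambda<0$ defines exponential trajectories, with $\Theta=\begin{bmatrix}\hat w_0&\cdots&\hat w_{l-1}\end{bmatrix}$ and a Jordan block $\Lambda$. Their discrete counterparts have $V=0$. Chains on the imaginary axis and at infinity require more work.

\section{Discrete Costs of Chains}\label{sec:chains}

In this section $(A,B)$ is stabilizable and $w^*\Pi w=\|y(w)\|^2$ for a linear map $y$. By Lemmas~\ref{lem:form} and~\ref{lem:upper},
\begin{equation*}
 |x|_h:=\W_h(x)^{1/2}
\end{equation*}
is a seminorm with $|x|_h\le c\|x\|$ for small $h$. For algebraically stable methods it is a seminorm for every $h>0$. If $f(w)=\mu x$ and $|r(h\mu)|<1$, then $W_j=r(h\mu)^j\sg(h\mu)w$ is admissible with initial value $x$. Therefore
\begin{equation}\label{eq:mode}
 |x|_h^2\le\frac{h\|\sg(h\mu)\|^2}{1-|r(h\mu)|^2}\,\|y(w)\|^2 .
\end{equation}
We will approximate the states of a chain by combinations of such modes.

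\begin{lemma}\label{lem:interp}
Let $\phi(\tau)=\sum_{k\ge0}\tau^k\phi_k$ be analytic near zero, let $t_1,\dots,t_l$ be distinct numbers, and let $c_0>0$. There are $c,\delta_0>0$ with the following property. If $0<\delta\le\delta_0$ and a seminorm satisfies $|\cdot|_*\le c_0\|\cdot\|$ and $|\phi(\delta t_i)|_*\le c_0\delta^{l-1/2}$ for all $i$, then $|\phi_k|_*\le c\delta^{1/2}$ for $0\le k<l$.
\end{lemma}
\begin{proof}
We have $\sum_{k<l}t_i^k\delta^k\phi_k=\phi(\delta t_i)+O(\delta^l)$. Inverting the Vandermonde matrix gives $\delta^k|\phi_k|_*\le c\delta^{l-1/2}$.
\end{proof}

\begin{proposition}\label{prop:imag}
Let $\hat x$ be a state of a $y$-chain at a point $\lambda$ with $\re\lambda=0$. If $p<\infty$, then $\W_h(\hat x)=O(h^p)$. If the method is algebraically stable, then $\W_h(\hat x)=0$ for all $h>0$.
\end{proposition}
\begin{proof}
The function
\begin{equation*}
 w(\tau)=\begin{pmatrix}x(\tau)\\u(\tau)\end{pmatrix}=\sum_{k<l}\tau^k\hat w_k+\tau^l\begin{bmatrix}I\\K_0\end{bmatrix}\big(A_0-(\lambda+\tau)I\big)^{-1}\hat x_{l-1}
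\end{equation*}
is analytic near zero. It satisfies $f(w(\tau))=(\lambda+\tau)x(\tau)$ and $y(w(\tau))=O(\tau^l)$. Suppose that $\delta>0$ is small and that
\begin{equation}\label{eq:damp}
 1-|r(h\mu)|^2\ge h\delta\,\|\sg(h\mu)\|^2\qquad\text{for }\mu=\lambda-t\delta,\quad t=1,\dots,l .
\end{equation}
Then \eqref{eq:mode} gives $|x(-t\delta)|_h^2\le c\delta^{2l-1}$, and Lemma~\ref{lem:interp} gives $\W_h(\hat x_k)\le c\delta$ for $k<l$.

Let $p<\infty$. By \eqref{eq:r} and \eqref{eq:gNg}, the left-hand side of \eqref{eq:damp} is at least $2h\delta\|\sg(h\mu)\|^2-c_1h^{p+1}$ for small $h$, uniformly in $\delta\le1$. Since $\|\sg(h\mu)\|^2\ge1/2$ for small $h$, condition \eqref{eq:damp} holds with $\delta=2c_1h^p$. For an algebraically stable method, Lemma~\ref{lem:alg} gives \eqref{eq:damp} for all $h$ and $\delta$. We can then fix $h$ and let $\delta\to0$.
\end{proof}

A \emph{step} from $x$ to $x_+$ is a stage vector $W=(X,U)$ with $X=\se x+h\sA f(W)$ and $x_+=x+h\se^\dagger f(W)$. Linear combinations of steps are steps, and every step satisfies
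\begin{equation}\label{eq:bellman}
 \W_h(x)\le h\ip{W}{\Pi W}+\W_h(x_+).
\end{equation}
This holds for arbitrary $\Pi$. It is the Kalman--Yakubovich--Popov inequality of \cite{BanV17}, written for \eqref{eq:ide}.

\begin{proposition}\label{prop:inf}
Let $\hat x$ be a state of a $y$-chain at $\infty$. Then $\W_h(\hat x)=O(h)$. If the method is stable at infinity, then $\W_h(\hat x)=0$ for all small $h$. If it is algebraically stable, then $\W_h(\hat x)=0$ for all $h>0$.
\end{proposition}
\begin{proof}
Set
\begin{equation*}
 w(\tau)=\sum_{k<l}\tau^k\hat w_k+\tau^l\begin{pmatrix}(I-\tau A)^{-1}\hat x_l\\0\end{pmatrix},\qquad
 \phi(\tau)=f(w(\tau))=\sum_{k<l}\tau^k\hat x_{k+1}+O(\tau^l).
\end{equation*}
Then $x(\tau)=\tau\phi(\tau)$ and $y(w(\tau))=O(\tau^l)$. Since $r(z)=1+z+O(z^2)$, we can fix distinct negative numbers $z_1,\dots,z_l$ near zero with $|r(z_i)|<1$. Inequality \eqref{eq:mode} with $\mu=z_i/h$ gives $|x(h/z_i)|_h^2\le ch^{2l+1}$, hence $|\phi(h/z_i)|_h\le ch^{l-1/2}$. The first claim follows from Lemma~\ref{lem:interp} with $\delta=h$.

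Now let the method be stable at infinity, and let $h$ be such that the discrete counterparts for the feedback $u=K_0x$ are admissible. Then $r(hA_0)$ has spectral radius less than one. This covers both remaining claims. We prove $|\hat x_k|_h=0$ by induction on $k$, starting from $\hat x_0=0$. The stage vector
\begin{equation*}
 W=-\sum_{i=0}^{k-1}(h\sA_1)^{i-k}\se\,\hat w_i
\end{equation*}
satisfies $y(W)=0$ and $h\sA f(W)=X-\se\hat x_k$. It is thus a step from $\hat x_k$, and it leads to $r_\infty\hat x_k$ plus a combination of $\hat x_1,\dots,\hat x_{k-1}$. By \eqref{eq:bellman} and the induction hypothesis, $|\hat x_k|_h\le|r_\infty|\,|\hat x_k|_h$. This settles the case $|r_\infty|<1$.

If $|r_\infty|=1$, then $r(hA_0)-r_\infty I$ is invertible, so there is an $x'$ with $r(hA_0)x'=r_\infty(x'-\hat x_k)$. Add to $W$ the $\varepsilon$-fold of the closed-loop step from $x'$ to $r(hA_0)x'$. The new step has cost $O(\varepsilon^2)$, and \eqref{eq:bellman} gives
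\begin{equation*}
 |\hat x_k+\varepsilon x'|_h^2\le O(\varepsilon^2)+|\hat x_k+\varepsilon x'-\varepsilon\hat x_k|_h^2 .
\end{equation*}
Since $|\cdot|_h^2$ is a Hermitian form, this says that $2\varepsilon|\hat x_k|_h^2\le O(\varepsilon^2)$ as $\varepsilon\downarrow0$. Hence $|\hat x_k|_h=0$.
\end{proof}

\section{Symplectic Methods}\label{sec:sympl}

Suppose that $p=\infty$, and let $\cK=\operatorname{span}\{\sA^k\se:k\ge0\}$. Since $\sN\cK=0$, this space is invariant under both $\sA$ and $\sA^\dagger=\sN+\se\se^\dagger-\sA$. Decompose $W_j=W_j'+W_j''$ in the stage index according to $\cK\oplus\cK^\perp$. Then $W'$ solves the discrete equations with the same states $x_j$. The part $W''$ is only subject to the homogeneous equations $X_j''=h\sA f(W_j'')$. The costs of the two parts add up. Our arguments use only that $\sA$ is an operator on a Euclidean space and that $\se$ is a unit vector. They therefore apply to the \emph{restricted method} on $\cK$, which is symplectic.

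\begin{theorem}\label{thm:exact}
Let the method be symplectic and the problem be feasible. Then the following statements hold for every $h>0$ and every consistent $x^0$.
\begin{enumerate}
\item We have $\W_h(x^0)=\W(x^0)$.
\item The discrete infimum is attained if and only if the continuous one is attained.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $P$ and $v$ from Proposition~\ref{prop:lure}. By \eqref{eq:cost} we have $\J_h=\W(x^0)+\|V\|_h^2$. Hence $\W_h-\W=|\cdot|_h^2$, where $|\cdot|_h$ is the seminorm of Section~\ref{sec:chains} for $y=v$. It vanishes on the states of $v$-chains with $\re\lambda<0$, as the discrete counterparts show. By Propositions~\ref{prop:imag} and~\ref{prop:inf} it also vanishes on the states of all other chains in Lemma~\ref{lem:span}. This proves (a).

The minimizers are now the admissible trajectories with $v(w)=0$ and $V=0$, respectively. If $W$ is a minimizer, then so is $W'$. We may thus pass to the restricted method. For this method $\sA$ has no eigenvalue on the imaginary axis. Indeed, a corresponding eigenvector $\varphi$ would satisfy $|\se^\dagger\varphi|^2=2\re\ip{\varphi}{\sA\varphi}=0$. It would then be an eigenvector of $\sA^\dagger$ as well, and so be orthogonal to $\cK$.

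The continuous minimizers are the square integrable solutions of $\frac{\mathrm d}{\mathrm dt}\mathcal Ew=\mathcal Aw$ with $\mathcal Ew(0)=\xi_0:=(x^0,0)$. Since $\sA$ is invertible, the discrete minimizers are the square summable solutions of
\begin{equation*}
 \mathcal EW_j=\se\xi_j+h\sA\mathcal AW_j,\qquad \xi_{j+1}=\xi_j+h\se^\dagger\mathcal AW_j .
\end{equation*}
Both systems decouple in Kronecker canonical form. For Jordan blocks with $\re\lambda<0$ and for rectangular blocks, every initial value has an exponential trajectory, by the proof of Lemma~\ref{lem:span}, and hence also a discrete counterpart. For a Jordan block with $\re\lambda=0$ or a block at infinity, only the initial value zero has a square integrable solution. In these two cases the map $\xi_j\mapsto\xi_{j+1}$ has the single eigenvalue $r(h\lambda)$ or $r_\infty$, which has modulus one by \eqref{eq:r}. So again only the initial value zero has a square summable solution. This proves (b).
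\end{proof}

\begin{corollary}\label{cor:pinf}
Let $p=\infty$ and let the problem be feasible. For each $h>0$, either $\W_h=\W$ or $\W_h=-\infty$. For semidefinite problems the first case holds.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:exact}, the infimum of the cost of $W'$ is $\W(x^0)$. The part $W''$ ranges over a linear space, so the infimum of its cost is $0$ or $-\infty$.
\end{proof}

\section{Semidefinite Cost Functionals}\label{sec:semidef}

Consider a semidefinite problem, with $w^*\Pi w=\|y(w)\|^2$. The matrix $P$ of Proposition~\ref{prop:lure} is then positive semidefinite. Write $P=H^*H$, where $H$ has full row rank $\tilde n$. The critical term in \eqref{eq:cost} involves only $HF$. The next lemma, a state space form of the inner-outer factorization, shows that $HF$ is controlled by $V$ even though $F$ is not.

\begin{lemma}\label{lem:inner}
There are matrices $\tilde A,\tilde B,\tilde C,\tilde D$, with $\tilde A$ Hurwitz, such that all $w\in\C^{n+m}$ satisfy
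\begin{equation}\label{eq:inner}
 Hf(w)=\tilde AHx+\tilde Bv(w),\qquad y(w)=\tilde CHx+\tilde Dv(w).
\end{equation}
\end{lemma}
\begin{proof}
Polarizing \eqref{eq:lure} gives
\begin{equation}\label{eq:polar}
 y(w')^*y(w)+(Hx')^*Hf(w)+(Hf(w'))^*Hx=v(w')^*v(w).
\end{equation}
Assume that $Hx=0$ and $v(w)=0$. The choice $w'=w$ shows that $y(w)=0$. As $Hx'$ is arbitrary, we then get $Hf(w)=0$. Hence there are matrices that satisfy \eqref{eq:inner}.

By the rank condition at $\lambda=1$, the map $w\mapsto(Hx-Hf(w),v(w))$ is onto $\C^{\tilde n+q}$. It factors through the map $w\mapsto(Hx,v(w))\in\C^{\tilde n+q}$, which is therefore onto as well. Suppose that $\tilde A\zeta=\lambda\zeta$ with $\zeta\ne0$ and $\re\lambda\ge0$. Choose $w'$ with $Hx'=\zeta$ and $v(w')=0$. For $w=w'$, equation \eqref{eq:polar} reads $\|y(w')\|^2+2\re\lambda\,\|\zeta\|^2=0$. Thus $y(w')=0$ and $\re\lambda=0$. For arbitrary $w$, equation \eqref{eq:polar} now says that $\zeta^*H\begin{bmatrix}A-\lambda I&B\end{bmatrix}=0$. This contradicts stabilizability.
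\end{proof}

We can now prove the main result. The case $p=\infty$ is covered by Corollary~\ref{cor:pinf}.

\begin{theorem}\label{thm:order}
Let a method with $p<\infty$ be given.
\begin{enumerate}
\item On standard problems it has exact order $p$.
\item On semidefinite problems it has exact order $p$ if it is stable at infinity, and exact order one otherwise.
\item If it is algebraically stable, then $\gamma>0$ and $p=2\kappa+1$. For every semidefinite problem, in its reduced form, we have
\begin{equation*}
 \W_h(x^0)=\W(x^0)-\gamma h^p\int_0^\infty\big\|\tilde A^{\kappa+1}\exp(t\tilde A)Hx^0\big\|^2\,\mathrm dt+O(h^{p+1}).
\end{equation*}
The integral is positive whenever $\W(x^0)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: a lower bound.} Let $W$ be an admissible discrete trajectory with initial value $x$, and let $V_j=v(W_j)$. By Lemma~\ref{lem:inner}, the sequences $Z_j=HX_j$, $G_j=HF_j$, $\zeta_j=Hx_j$ solve \eqref{eq:ode} with $\Lambda=\tilde A$. Split $G=G^0+G^1$, and likewise $Z$ and $\zeta$. Here $G^0$ is the response to $\zeta_0=Hx$ with zero input, and $G^1$ is the response to $V$ with zero initial value. Define the Hermitian form
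\begin{equation*}
 \Gamma_h(x)=\|Hx\|^2-h\ip{G^0}{\sN G^0}_h ,
\end{equation*}
which depends on $x$ only through $Hx$. By Lemma~\ref{lem:ode}(c),
\begin{equation}\label{eq:Gamma}
 \Gamma_h(x)=\W(x)-\gamma h^{2\kappa+1}\int_0^\infty\big\|\tilde A^{\kappa+1}\exp(t\tilde A)Hx\big\|^2\,\mathrm dt+O(h^{2\kappa+2})=\W(x)+O(h^p).
\end{equation}
Equation \eqref{eq:cost} becomes
\begin{equation}\label{eq:split}
 \J_h=\Gamma_h(x)+\|V\|_h^2-2h\re\ip{\sN G^0}{G^1}_h-h\ip{G^1}{\sN G^1}_h .
\end{equation}
Lemma~\ref{lem:ode} gives $\|G^1\|_h\le c\|V\|_h$ and $\|\sN G^0\|_h\le ch^\kappa\|Hx\|$. For small $h$ we conclude that
\begin{equation}\label{eq:lower}
 \J_h\ge\Gamma_h(x)+\tfrac12\|V\|_h^2-c_2h^{2\kappa+2}\|Hx\|^2 .
\end{equation}
Therefore the Hermitian form
\begin{equation*}
 \mathcal D_h(x)=\W_h(x)-\Gamma_h(x)+c_2h^{2\kappa+2}\|Hx\|^2
\end{equation*}
is positive semidefinite.

\emph{Step 2: an upper bound.} Since $\mathcal D_h^{1/2}$ is a seminorm, it suffices to bound $\mathcal D_h$ on a spanning set that does not depend on $h$. We use the one from Lemma~\ref{lem:span}. Let $\hat x$ be a state of a $v$-chain with $\re\lambda<0$. The discrete counterpart has $V=0$, so \eqref{eq:split} gives $\W_h(\hat x)\le\Gamma_h(\hat x)$. Hence $\mathcal D_h(\hat x)=O(h^{2\kappa+2})$.

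For a $v$-chain with $\re\lambda=0$, equation \eqref{eq:inner} gives $(\tilde A-\lambda I)H\hat x_k=H\hat x_{k-1}$. For a $v$-chain at $\infty$ it gives $H\hat x_{k+1}=\tilde AH\hat x_k$. In both cases induction shows that $H$ annihilates all states. Thus $\mathcal D_h=\W_h$ on these states, and by \eqref{eq:inner} the chains are also $y$-chains. For a standard problem $y$ is injective, so these chains are zero. In general Propositions~\ref{prop:imag} and~\ref{prop:inf} apply. Using $1\le p\le2\kappa+2$, we obtain for all $x$ that
\begin{equation*}
 \mathcal D_h(x)=\begin{cases}
 O(h^{2\kappa+2})&\text{if the problem is standard or the method is algebraically stable},\\
 O(h^p)&\text{if the method is stable at infinity},\\
 O(h)&\text{in all cases}.
 \end{cases}
\end{equation*}
Together with \eqref{eq:Gamma} this proves the error bounds in (a) and (b). It also proves (c), because $\sN\succeq0$ and $\sd\ne0$ imply $\gamma>0$, and because $\tilde A$ is invertible.

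\emph{Step 3: the order $p$ is exact.} For $\beta\in\{0,1\}$ consider the standard problem
\begin{equation*}
 \dot x=-x+\beta u,\qquad w^*\Pi w=2|x|^2-2\beta\re(\bar xu)+|u|^2,\qquad x^0=1 .
\end{equation*}
Here $P=H=1$, $v(w)=u$, $\tilde A=-1$, and $\tilde B=\beta$. The form $\Gamma_h$ is the same for both problems. For $\beta=0$ we have $G^1=0$ and hence $\W_h=\Gamma_h$. If $\gamma\ne0$, the claim follows from \eqref{eq:Gamma}.

Let $\gamma=0$ and $\beta=1$. Set
\begin{equation*}
 G_j^1=(-h)^{\kappa+1}\zeta_j^0\,\sd,\qquad Z_j^1=h\sA G_j^1,\qquad \zeta_j^1=0,\qquad V_j=G_j^1+Z_j^1 .
\end{equation*}
By \eqref{eq:ed} these sequences solve \eqref{eq:ode}. Both $V$ and $h\sN G^0$ agree with $G^1$ up to a relative error $O(h)$. Thus \eqref{eq:split} gives
\begin{equation*}
 \W_h(1)\le\Gamma_h(1)-(1+O(h))\|G^1\|_h^2=\Gamma_h(1)-\tfrac12\|\sd\|^2h^p+O(h^{p+1}).
\end{equation*}
The two problems have the same continuous optimal value, so their errors cannot both be $o(h^p)$.

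\emph{Step 4: order reduction.} Consider the integrator chain $\ell^{(n)}=u$ with state $(\ell,\dots,\ell^{(n-1)})$. Denote the discrete states and stages of $\ell^{(k)}$ by $x_j^{(k)}$ and $X_j^{(k)}$. Then
\begin{equation}\label{eq:chain}
 X_j^{(k)}=\sum_{i=0}^{n-k-1}(h\sA)^i\se\,x_j^{(k+i)}+(h\sA)^{n-k}U_j,\qquad 0\le k\le n .
\end{equation}
Take $n=s+1$, $w^*\Pi w=|\ell|^2$, and $x^0=(1,0,\dots,0)$. Compressing time shows that $\W(x^0)=0$. If $\se\notin\im\sA^s$, then $X_0^{(0)}\in\se+\im\sA^s$ is bounded away from zero, and so $\W_h(x^0)\ge ch$. If $\se\in\im\sA^s$, then $X_j^{(0)}$ and $X_j^{(1)}$ lie in $\im\sA^s$ by \eqref{eq:chain}. Hence $hX_j^{(1)}=\sA_1^{-1}(X_j^{(0)}-\se x_j^{(0)})$, and
\begin{equation*}
 x_{j+1}^{(0)}=r_\infty x_j^{(0)}+\se^\dagger\sA_1^{-1}X_j^{(0)} .
\end{equation*}
If $|r_\infty|>1$, admissibility forces $\sum_{j\ge0}r_\infty^{-j-1}\se^\dagger\sA_1^{-1}X_j^{(0)}=-1$. The Cauchy--Schwarz inequality again gives $\W_h(x^0)\ge ch$.
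\end{proof}

\begin{example}[Example~\ref{ex:run} revisited]
The problem is semidefinite for $\alpha=0$. Then \eqref{eq:runvalue} gives the error $h\max\{1-2\theta,0\}\,|x^0|^2$. It vanishes exactly for $\theta\ge1/2$. Since $r_\infty=1-1/\theta$ for $\theta\neq0$, this is the condition for stability at infinity.
\end{example}

\begin{remark}
The proof also describes nearly optimal trajectories. By \eqref{eq:inner}, the outputs $y(w)$ of every minimizing sequence of the continuous problem converge in $L^2$ to $\tilde C\exp(t\tilde A)Hx^0$. The Runge--Kutta approximation of this function is $\tilde CZ^0$. Let $\alpha$ be the order from Theorem~\ref{thm:order}(b), and suppose that $\J_h\le\W_h(x^0)+O(h^\alpha)$. Then \eqref{eq:lower} gives $\|V\|_h=O(h^{\alpha/2})$. Hence $\|y(W)-\tilde CZ^0\|_h=O(h^{\alpha/2})$ by Lemma~\ref{lem:ode}(a).
\end{remark}

\section{Indefinite Cost Functionals}\label{sec:indef}

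\subsection{Convergence}

\begin{theorem}\label{thm:class}
\begin{enumerate}
\item A method converges on all feasible problems if and only if it is symplectic.
\item A method converges on all passive problems if and only if it is algebraically stable.
\end{enumerate}
\end{theorem}
\begin{proof}
Sufficiency in (a) is Theorem~\ref{thm:exact}. For (b), passivity gives $P_0\preceq0$ and a linear map $y$ with $w^*\Pi w+2\re x^*P_0f(w)=\|y(w)\|^2$. The semidefinite problem with this right-hand side as its weight has the optimal value $\W'(x)=\W(x)-x^*P_0x$. If $\sN\succeq0$, then $-\sN P_0\succeq0$, and \eqref{eq:cost} gives $\W_h(x)\ge x^*P_0x+\W_h'(x)$. By Theorem~\ref{thm:order} and Corollary~\ref{cor:pinf}, the right-hand side converges to $\W(x)$. Lemma~\ref{lem:upper} provides the opposite bound.

For necessity we use problem \eqref{eq:run}. It is feasible for $\alpha=\pm1$ and passive for $\alpha=1$. By \eqref{eq:cost} with $P=-\alpha$,
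\begin{equation*}
 \J_h=-\alpha|x^0|^2+\|X\|_h^2+\alpha h\ip{U}{\sN U}_h .
\end{equation*}
If $\sN\neq0$, there are $\alpha=\pm1$ and $\varphi\in\R^s$ with $\alpha\ip{\varphi}{\sN\varphi}<0$. If $\sN\not\succeq0$, we can take $\alpha=1$. The inputs $U_0=\varphi$, $U_1=-\varphi$, and $U_j=0$ for $j\ge2$ are admissible for $x^0=0$. Their cost $2\alpha h^2\ip{\varphi}{\sN\varphi}+O(h^3)$ is negative for small $h$. Hence $\W_h=-\infty$ for all small $h$.
\end{proof}

If an algebraically stable method has $p=\infty$, then by Corollary~\ref{cor:pinf} it makes no error on a passive problem for small $h$. Every other algebraically stable method has no positive order on this class.

\begin{proposition}\label{prop:slow}
Let the method be algebraically stable with $p<\infty$, and let $n\ge\kappa+2$. The passive problem
\begin{equation*}
 \ell^{(n)}=u,\qquad w^*\Pi w=|u|^2+2\re(\bar\ell\dot\ell),\qquad x^0=(0,\dots,0,1)
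\end{equation*}
has $\W(x^0)=0$, and $\W_h(x^0)\ge ch^{p/(2n-1-p)}$ for small $h$.
\end{proposition}
\begin{proof}
The continuous cost is $\|u\|_{L^2}^2$, and stretching time makes it arbitrarily small. By \eqref{eq:cost},
\begin{equation*}
 \J_h=\|U\|_h^2+h\ip{X^{(1)}}{\sN X^{(1)}}_h .
\end{equation*}
We first show that, for small $h$, every discrete trajectory with initial value $x^0$ satisfies
\begin{equation}\label{eq:claim}
 \|U\|_h^2+h^{-2\kappa}\ip{X^{(1)}}{\sN X^{(1)}}_h\ge c_3 .
\end{equation}
By \eqref{eq:chain} we have $h^{-\kappa}\sN X_j^{(1)}=\sd\,x_j^{(\kappa+1)}+O(h)(\|x_j\|+\|U_j\|)$. For $jh\le1$, the state $x_j$ differs by $O(h+\|U\|_h)$ from the exact solution with $u=0$ at time $jh$. For that solution $\ell^{(\kappa+1)}$ is a nonzero polynomial. Hence $\|h^{-\kappa}\sN X^{(1)}\|_h\ge c_4-c(h+\|U\|_h)$. Since $\sN^2\preceq\|\sN\|\sN$, this proves \eqref{eq:claim}.

Now let $T=h^{-p/(2n-1-p)}$ and $\check h=h/T$. Given an admissible trajectory for the step size $h$, the sequences $\check X^{(k)}=T^{k-n+1}X^{(k)}$ and $\check U=TU$ form one for the step size $\check h$, with the same initial value. Since $T^{2n-1}\check h^{p}=1$ and $p=2\kappa+1$, inequality \eqref{eq:claim} for $\check h$ gives
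\begin{equation*}
 \J_h=T^{-1}\Big(\|\check U\|_{\check h}^2+T^{2n-1}\check h\,\ip{\check X^{(1)}}{\sN\check X^{(1)}}_{\check h}\Big)\ge c_3T^{-1}. \qedhere
\end{equation*}
\end{proof}

\subsection{Wrong Limits}

The failure in the proof of Theorem~\ref{thm:class} can be detected, since the discrete problems are infeasible. One may hope for an equivalence theorem, saying that feasible discretizations always converge to the right value. This is false for the methods most commonly used for differential-algebraic equations.

\begin{theorem}\label{thm:wrong}
Let the method have classical order at least two, let $\sA$ be invertible, and let $|r_\infty|<1$. Then there are a feasible problem with $E=I$ and controllable $(A,B)$, and an initial value $x^0$, with the following properties.
\begin{enumerate}
\item The continuous problem has a unique optimal trajectory for $x^0$, and this trajectory is exponential.
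\item For every $h>0$ the discrete problem is feasible and has unique optimal trajectories.
\item The limit of $\W_h(x^0)$ as $h\to0$ exists and lies in the interval $[0,\W(x^0))$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\kappa<\infty$, since otherwise \eqref{eq:r} would give $|r_\infty|=1$. Take two integrator chains $\ell^{(\kappa+1)}=u$ and $\check\ell^{(\kappa+1)}=\check u$ with
\begin{equation*}
 w^*\Pi w=|\ell|^2+|u|^2+|\check\ell|^2+2\varepsilon\re\big(\overline{\ell^{(1)}}\,\check\ell^{(\kappa)}+\bar\ell\,\check u\big),
\end{equation*}
where $\varepsilon>0$ is chosen below. The last term is the time derivative of $2\varepsilon\re(\bar\ell\,\check\ell^{(\kappa)})$, so the problem is feasible. Let $x^0$ have $\ell(0)=1$ and all other components zero. For this initial value the last term integrates to zero. The optimal trajectory therefore has $\check\ell=0$, and $(\ell,u)$ solves the classical regulator problem with weight $|\ell|^2+|u|^2$. This proves (a). The optimal input $u_\star$ of the first chain is not zero, since $\ell\equiv1$ is not admissible.

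\emph{The discrete cost.} We use the notation of \eqref{eq:chain} for both chains. That equation gives $\sN X^{(1)}=h^\kappa\sN\sA^\kappa U$. Thus, by \eqref{eq:cost},
\begin{equation}\label{eq:wrongcost}
 \J_h=\|X^{(0)}\|_h^2+\|U\|_h^2+\|\check X^{(0)}\|_h^2+2\varepsilon\re\ip{\sN\sA^\kappa U}{h^{\kappa+1}\check U}_h ,
\end{equation}
up to a function of the initial value that vanishes at $x^0$. For a single integrator, the Runge--Kutta equations are equivalent to
\begin{equation*}
 hF_j=\sA^{-1}(X_j-\se x_j),\qquad x_{j+1}=r_\infty x_j+\se^\dagger\sA^{-1}X_j .
\end{equation*}
Since $|r_\infty|<1$, every square summable $X$ determines an admissible trajectory. If $x_0=0$, then $hF=\sD X$, where
\begin{equation*}
 (\sD X)_j=\sum_{i=0}^j\sD_iX_{j-i},\qquad \sD_0=\sA^{-1},\qquad \sD_i=-r_\infty^{i-1}\sA^{-1}\se\se^\dagger\sA^{-1}\quad(i\ge1).
\end{equation*}
So $X^{(0)}$ and $\check X^{(0)}$ are free square summable parameters of the admissible trajectories. Moreover, $h^{\kappa+1}\check U=\sD^{\kappa+1}\check X^{(0)}+\Omega$, where $\Omega$ is square summable and depends linearly on the initial value of the second chain.

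The bounded operator $\sT=(\sD^\dagger)^{\kappa+1}\sN\sA^\kappa$ on square summable sequences does not depend on $h$. Fix $\varepsilon$ with $\varepsilon\|\sT\|\le1/2$. The last term of \eqref{eq:wrongcost} is
\begin{equation*}
 2\varepsilon\re\ip{\sT U}{\check X^{(0)}}_h+2\varepsilon\re\ip{\sN\sA^\kappa U}{\Omega}_h .
\end{equation*}
Hence $\J_h$ is a continuous and coercive quadratic function of the parameters. This proves (b). For the initial value $x^0$ we have $\Omega=0$, and minimizing over $\check X^{(0)}$ yields
\begin{equation}\label{eq:wrongvalue}
 \W_h(x^0)=\inf\Big(\|X^{(0)}\|_h^2+\|U\|_h^2-\varepsilon^2\|\sT U\|_h^2\Big)\ge0 .
\end{equation}

\emph{The gap.} Insert into \eqref{eq:wrongvalue} the discrete counterpart of the continuous optimal trajectory. By Lemma~\ref{lem:ode}(b), the sum of the first two terms converges to $\W(x^0)$, and $U_j=\se u_\star(jh)+O(h\exp(-c_0jh))$. We have $(\sT U)_j=\sum_{i\ge0}\sT_iU_{j+i}$ with exponentially decaying matrices $\sT_i$. Their sum is $(\sD_\Sigma^\dagger)^{\kappa+1}\sN\sA^\kappa$, where
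\begin{equation*}
 \sD_\Sigma=\sum_{i\ge0}\sD_i=\sA^{-1}-\frac{\sA^{-1}\se\se^\dagger\sA^{-1}}{\se^\dagger\sA^{-1}\se}.
\end{equation*}
Consequently $\|\sT U\|_h$ converges to $\|(\sD_\Sigma^\dagger)^{\kappa+1}\sd\|\,\|u_\star\|_{L^2}$. The matrix $\sD_\Sigma$ has rank at least $s-1$ and satisfies $\sD_\Sigma\se=0$ and $\se^\dagger\sD_\Sigma=0$. Therefore $\sD_\Sigma^\dagger$ maps $\se^\perp$ bijectively onto itself. By \eqref{eq:ed} the nonzero vector $\sd$ lies in $\se^\perp$. Thus the limit of $\|\sT U\|_h$ is positive, and $\limsup_{h\to0}\W_h(x^0)<\W(x^0)$.

It remains to see that $\W_h(x^0)$ converges. Summation along admissible trajectories shows that $\W_h$ is the largest Hermitian form that satisfies \eqref{eq:bellman} for all steps. By the Tarski--Seidenberg theorem, $h\mapsto\W_h(x^0)$ is therefore semialgebraic. It is bounded near zero, so it has a limit there.
\end{proof}

Theorem~\ref{thm:wrong} covers all Radau and Lobatto~IIIC methods with $s\ge2$. The implicit Euler method, which is the discretization discussed in \cite{BanV17}, needs a different construction.

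\begin{example}\label{ex:euler}
Take a one-stage method with $\sN=\nu\ne0$, and consider the controllable system
\begin{equation*}
 \dot x_1=x_1+u_1,\qquad \dot x_2=u_1,\qquad \dot x_3=u_2,\qquad \dot x_4=x_3 ,
\end{equation*}
where subscripts now denote components. Let $x^0=(1,0,0,0)$ and
\begin{equation*}
 w^*\Pi w=|u_1|^2+2\re\big((\bar u_1+\bar x_3)x_3+(\bar x_2+\bar x_4)u_2\big).
\end{equation*}
The second term is the time derivative of $2\re((\bar x_2+\bar x_4)x_3)$. The problem is thus feasible, and for $x^0$ its cost is $\|u_1\|_{L^2}^2$. Admissibility requires $\int_0^\infty\exp(-t)u_1(t)\,\mathrm dt=-1$, so $\W(x^0)\ge2$.

Up to functions of the initial value that vanish at $x^0$, equation \eqref{eq:cost} and Lemma~\ref{lem:id} give
\begin{equation*}
 \J_h=\|U_1\|_h^2+2\nu h\re\ip{U_1+X_3}{U_2}_h,\qquad 2\re\ip{X_3}{U_2}_h=\nu h\|U_2\|_h^2 ,
\end{equation*}
and hence $\J_h=\|U_1+\nu hU_2\|_h^2$. So the discrete problem is feasible for small $h$. Now choose $u_2=-u_1/(\nu h)$. Then $x_3=-x_2/(\nu h)$ and $x_4=-x_5/(\nu h)$, where $\dot x_5=x_2$ and $x_5(0)=0$. The system for $(x_1,x_2,x_5)$ is controllable and independent of $h$. A stabilizing feedback for it gives, for small $h$, an admissible discrete trajectory with cost zero. Hence $\W_h(x^0)=0$ for all small $h$.
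\end{example}

\section{Conclusions and Outlook}

Under conventions (C1) and (C2) we have determined when a Runge--Kutta discretization recovers the optimal value of a linear-quadratic problem on the infinite time horizon. In Section~\ref{sec:sympl} we have seen that symplectic methods reproduce it for every feasible problem and every step size. In Section~\ref{sec:semidef} we have found the exact order of every other method on semidefinite problems. For methods that are stable at infinity, neither the index, nor singular weights, nor zeros on the imaginary axis reduce this order.

In Section~\ref{sec:indef} we have shown that passive problems require algebraic stability and that general feasible problems require symplecticity. We have also seen that finite and convergent discrete optimal values can be misleading for indefinite problems.

Our error constants depend on the problem, and the step size is constant. We have not treated methods with zero weights, multistep methods, or singular Runge--Kutta matrices for systems that are not impulse controllable. It also remains open to describe, for a fixed method that is not symplectic, all indefinite problems on which it converges.

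\end{document}
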